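# Approximating the Suboptimality of Linear Decision Rules over Uncertainty Sets of Bounded Total Sensitivity

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Linear decision rules (LDRs) give upper bounds for two-stage robust linear programs, and scenarios extracted from the best LDR give lower bounds. The gap between these bounds can exceed the true suboptimality of LDRs by an arbitrary factor. For problems with right hand side uncertainty that admit an optimal LDR, we construct scenario sets that estimate this suboptimality within a factor $1+\varepsilon$, up to shrinking the $k$-dimensional uncertainty set by a factor $1-\eta$. Their size is polynomial in the number of constraints and in $\log(k/\eta)$. The degree of the polynomial depends only on $\varepsilon$ and on the total sensitivity of the uncertainty set. This invariant is bounded independently of $k$ for $\ell_p$-balls with fixed $1<p<\infty$ and for sets defined by a fixed number of convex polynomial inequalities of fixed degree. In fact, it is bounded on every class of convex bodies that is closed under affine sections and limits, with one exception: the class of all convex bodies, for which estimation within any constant factor is NP-hard. Bounded total sensitivity also yields an exact test of polynomial size for the optimality of LDRs.**

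## I. Introduction

Robust optimization protects a decision against every realization of the data in a prescribed *uncertainty set* [1]. In a two-stage model some decisions are fixed in advance, while the others are *decision rules* that respond to the observed data. Optimizing over all decision rules is NP-hard, and it is common to optimize over LDRs instead [2]. One then wishes to know how much has been lost.

*A priori* results address this question for entire problem classes. Under sign conditions on the data, LDRs achieve an approximation ratio of $O(\sqrt m)$ for $m$ constraints [3], and polylogarithmic ratios are available for covering problems with packing uncertainty sets [4]. Structural conditions under which LDRs lose nothing are given in [5], [6]. The loss of static decisions is studied in [7].

*A posteriori* methods compute a lower bound for the instance at hand, for example from dual LDRs [8]. Our starting point is the scenario approach of Hadjiyiannis, Goulart and Kuhn [9]. They extract from the LDR problem a *critical set* of at most $m+1$ scenarios that preserves its optimal value, and they show that LDRs are optimal if these scenarios are affinely independent. Later methods add scenarios from a dualized problem [10], refine both bounds until they meet [11], or test optimality through the extreme points of the dual recourse polyhedron [12]. To our knowledge, none of these methods guarantees with polynomial effort that the reported gap is within a bounded factor of the true one. For the critical set of [9] no such factor exists, even on a disc.

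In this paper we enlarge the critical set so that it acquires such a guarantee, for right hand side uncertainty and without sign conditions. The governing quantity is the *total sensitivity* of the uncertainty set. If it is at most $\tau$, then the minimizers of weighted sums of $s=(\tau/\varepsilon)^{O(\tau\log\tau)}$ constraint slacks estimate the suboptimality of LDRs within a factor $1+\varepsilon$. The estimate is subject to a tolerance $\eta$ on the size of the uncertainty set, which enters the number of scenarios only through $\log(1/\eta)$. Sums of $\lfloor\tau\rfloor-1$ slacks decide exactly whether LDRs are optimal. Neither result requires smoothness, symmetry or strict convexity.

We then show that these results are essentially complete. If the total sensitivity is unbounded on a class of uncertainty sets, then sections of its members approximate every convex body. This includes boxes, for which the estimation problem is NP-hard. Moreover, under the Gap Exponential Time Hypothesis and for large $\tau$, the power $\tau\log\tau$ of $1/\varepsilon$ in $s$ is optimal up to a constant factor. Since $s$ is very large, the general scheme is of theoretical interest. For $\ell_p$-balls with $1<p<\infty$, however, $m+1$ scenarios already give a factor that depends only on $p$.

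Total sensitivity and the associated importance sampling are due to Langberg and Schulman [13]. Their sample bounds also involve a combinatorial dimension, which here would grow with $k$. Our main technical step is to show that, for the nonnegative affine functions on a convex body, the total sensitivity alone suffices. The blocking argument in this step goes back to Beck's law of large numbers [14]. Related sparsification theorems are known for positive semidefinite matrices [15], for cones with a self-concordant barrier [16] and for constraint satisfaction problems [17].

Section II states the problem, and Section III studies the total sensitivity. Section IV derives the scenario bounds, and Section V establishes their limits. Section VI gives an example.

*Notation:* We write $\mathscr P^*$ for the optimal value of a problem $\mathscr P$. A convex body is a compact convex set with non-empty interior. Vector inequalities hold componentwise, $q$ denotes the conjugate exponent of $p$, and $0/0:=0$.

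## II. Problem Statement

We minimize a linear first-stage cost plus the worst case of a linear second-stage cost, subject to $m$ linear constraints with uncertain right hand sides. We bound the second-stage cost by an additional first-stage variable and regard this bound as constraint number $0$. The problem then has $m+1$ constraints and reads

$$\begin{array}{ll}\inf & c^\top x\\ \text{s.t.} & Ax+By(\xi)\le b+C\xi\quad\forall\xi\in\Xi.\end{array}\tag{$\mathscr P$}$$

Here $\Xi\subset\mathbb R^k$ is a convex body with the origin in its interior. This is the model of [9] in non-homogeneous coordinates. Requiring $y$ to be continuous makes no difference, since the feasible $y$ of least norm depends continuously on $\xi$.

We fix $R\ge1$ with $-\Xi\subseteq R\,\Xi$. One can take $R=1$ if $\Xi=-\Xi$, and $R=k$ if the origin is the centroid of $\Xi$.

Restricting $y$ to affine functions gives the LDR problem $\mathscr U$. We assume that it has an optimal solution $(\bar x,\bar y)$, and we denote the *slack* of this solution by

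$$S(\xi):=b+C\xi-A\bar x-B\bar y(\xi).$$

Its components $S_0,\dots,S_m$ are affine and nonnegative on $\Xi$. Replacing $\Xi$ by a set $Z$ gives problems $\mathscr P(Z)$ and $\mathscr U(Z)$. For finite $Z\subseteq\Xi$, problem $\mathscr P(Z)$ is a linear program, and $\mathscr U^*-\mathscr P^*(Z)$ is an upper estimate of the *suboptimality* $\mathscr U^*-\mathscr P^*$.

The critical set of [9, Theorem 4.4] is built from a KKT point of the conic reformulation of $\mathscr U$. For each constraint $i$ with a nonzero multiplier, it contains the normalized multiplier, which is a point of $\Xi$ where $S_i$ vanishes. The theorem states that this set $Z$ satisfies $\mathscr U^*(Z)=\mathscr U^*$. It does not bound $\mathscr P^*(Z)$ from below. The following lemma provides the means to do so.

*Lemma 2.1:* Let $Z,\Xi'\subseteq\Xi$ be non-empty with $Z$ finite, and let $\kappa\ge1$. If

$$\min_{\theta\in Z}\pi^\top S(\theta)\le\kappa\,\pi^\top S(\xi)\qquad\forall\pi\ge0,\ \xi\in\Xi',\tag{1}$$

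then $\mathscr U^*-\mathscr P^*(Z)\le\kappa\,(\mathscr U^*-\mathscr P^*(\Xi'))$.

*Proof:* Fix $\xi\in\Xi'$. By (1) and the minimax theorem for matrix games, there is a random $\theta\in Z$, whose law depends on $\xi$, with $\mathbb E\,S(\theta)\le\kappa S(\xi)$. Let $(x,y)$ be feasible in $\mathscr P(Z)$ and set

$$\hat x=\bar x+\frac{x-\bar x}{\kappa},\qquad \hat y(\xi)=\bar y(\xi)+\frac{\mathbb E[y(\theta)-\bar y(\theta)]}{\kappa}.\tag{2}$$

Feasibility of $(x,y)$ means that $A(x-\bar x)+B(y(\theta)-\bar y(\theta))\le S(\theta)$ on $Z$. The slack of $(\hat x,\hat y)$ at $\xi$ is therefore at least $S(\xi)-\mathbb E\,S(\theta)/\kappa\ge0$. Hence $\mathscr P^*(\Xi')\le\mathscr U^*+(c^\top x-\mathscr U^*)/\kappa$, and the claim follows by minimizing over $(x,y)$. ■

## III. Total Sensitivity

The *total sensitivity* of a non-empty convex set $X$ is

$$\tau(X):=\sup\ \sum_{i=1}^n\frac{f_i(\xi_i)}{f_1(\xi_i)+\dots+f_n(\xi_i)}.$$

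The supremum ranges over all $n$, all affine functions $f_i$ that are nonnegative on $X$, and all points $\xi_i\in X$. For example, the slacks of the $k$ facets through a vertex of $[-1,1]^k$, evaluated at the $k$ neighboring vertices, show that $\tau([-1,1]^k)\ge k$. For many other sets there is no dependence on the dimension.

*Proposition 3.1:* The following statements hold.

i) Affine images do not increase $\tau$. Neither do preimages under affine maps whose range meets the interior of the set.

ii) If $X_1$ and $X_2$ have a common interior point, then $\tau(X_1\cap X_2)\le\tau(X_1)+\tau(X_2)$.

iii) A proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier has $\tau\le\nu+1$.

iv) If $g$ is a convex polynomial of degree at most $D$ that takes a negative value, then $\tau(\{g\le0\})\le8D^2+2$.

v) For $1<p<\infty$, the $\ell_p$-ball has $\tau$ bounded by a function of $p$ alone. For $p\ge2$ it has $\tau\le2+8p/\ln p$.

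*Proof:* See Appendix. ■

Thus a convex body defined by $J$ convex polynomial inequalities of degree at most $D$ has $\tau\le J(8D^2+2)$. The same bound holds for its projections.

From now on, $\tau\ge2$ denotes an upper bound on $\tau(\Xi)$. We first show that such a bound forces some cancellation in randomly signed sums.

*Lemma 3.2:* Let $n\ge2\tau$. Let $F,g_1,\dots,g_n$ be affine, with $F>0$ and $|g_l|\le F$ on $\Xi$. If $\sigma$ is uniformly distributed on $\{\pm1\}^n$, then

$$\mathbb E\max_\Xi\sum_{l=1}^n\sigma_l\,g_l/F\le n-1.$$

*Proof:* Put $\delta(\sigma)=\min_\Xi\sum_l(F-\sigma_lg_l)/F$. We must show that $\mathbb E\,\delta(\sigma)\ge1$.

Fix $\sigma$ and set $f_l=F-\sigma_lg_l$, so that $0\le f_l\le2F$. Let $\sigma^j$ be $\sigma$ with its $j$-th sign reversed, and let $\xi_j$ attain $\delta_j:=\delta(\sigma^j)$. At $\xi_j$ we have

$$\sum_{l\ne j}f_l+(2F-f_j)=\delta_jF.$$

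Both terms on the left are nonnegative. Hence $f_j\ge(2-\delta_j)F$ and $\sum_{l\ne j}f_l\le\delta_jF$ at $\xi_j$. This gives

$$\frac{f_j(\xi_j)}{\sum_lf_l(\xi_j)}\ge1-\frac{\delta_j}2,$$

an inequality that is trivial when $\delta_j\ge2$. Summing over $j$ yields $\tau\ge n-\frac12\sum_j\delta(\sigma^j)$. Each $\sigma^j$ is uniformly distributed, so $\mathbb E\,\delta(\sigma)\ge2(1-\tau/n)\ge1$. ■

Iterating this small gain gives a sampling bound that is free of the dimension. For $\varepsilon\in(0,1]$ we set

$$n=\lceil2\tau\rceil,\qquad s(\tau,\varepsilon):=n^{\lceil n\ln(70\tau/\varepsilon)\rceil}=(\tau/\varepsilon)^{O(\tau\log\tau)}.\tag{3}$$

*Lemma 3.3:* Let $F=\sum_i\pi_if_i$ be a convex combination of affine functions that are positive on $\Xi$. Let $c_i$ be the smallest integer power of two with $f_i\le c_iF$ on $\Xi$, and let $s=s(\tau,\varepsilon)$. Then there are indices $i_1,\dots,i_s$ and a positive multiple $G$ of $\sum_{l=1}^sf_{i_l}/c_{i_l}$ such that $|G-F|\le\frac\varepsilon5F$ on $\Xi$.

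*Proof:* By the definition of total sensitivity,

$$W:=\sum_i\pi_ic_i\le2\sum_i\max_\Xi\frac{\pi_if_i}{F}\le2\tau.$$

Let $g$ be the random function that equals $f_i/c_i$ with probability $\pi_ic_i/W$. Then $0\le g\le F$ and $\mathbb E\,g=F/W$. For independent copies $g_l,g_l'$ of $g$, put

$$X_t=\sum_{l=1}^t(g_l-g_l')/F.$$

With $n$ as in (3), let $X_t^1,\dots,X_t^n$ be independent copies of $X_t$, and define

$$a_t=\mathbb E\max_\Xi X_t,\qquad M_t=\max_{l\le n}\max_\Xi|X^l_t|.$$

Changing one pair $(g_l,g_l')$ changes $\max_\Xi X_t$ by at most $2$. By the bounded differences form of the Efron–Stein inequality [18, Corollary 3.2], the variance of this maximum is at most $t$. Since $X_t$ and $-X_t$ have the same law, $M_t$ is the largest of $2n$ variables with mean $a_t$ and variance at most $t$. Consequently,

$$\mathbb EM_t\le a_t+\sqrt{2nt}.$$

Next, $X_{nt}$ has the law of $\sum_{l\le n}\sigma_lX_t^l$ with independent uniform signs $\sigma_l$. We condition on the $X_t^l$ and apply Lemma 3.2 to the affine functions $FX_t^l/M_t$. This gives $a_{nt}\le(n-1)\,\mathbb EM_t$.

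The numbers $b_r=\mathbb EM_{n^r}/n^r$ therefore satisfy $b_0\le1$ and

$$b_{r+1}\le\omega b_r+\sqrt2\,n^{-r/2},\qquad\omega:=1-1/n.$$

As $n\ge4$, we have $\omega\ge3/4$ and $n^{-1/2}/\omega\le2/3$. Summing the geometric series gives $b_r\le(1+4\sqrt2)\,\omega^r\le7e^{-r/n}$. For $n^r=s$, Jensen's inequality now yields

$$\mathbb E\max_\Xi\Big|\frac1s\sum_{l=1}^s\frac{g_l}F-\frac1W\Big|\le\frac{\mathbb E\max_\Xi|X_s|}{s}\le b_r\le\frac{\varepsilon}{10\tau}.$$

Some realization of $G=\frac Ws\sum_lg_l$ thus has the required property. ■

## IV. Scenario Based Bounds

### The Extended Critical Sets $\Delta(s,L)$

Let $I$ be the set of constraints whose slack is not identically zero. We put $f_i=S_i/S_i(0)$ for $i\in I$, where $S_i(0)>0$ because the origin is interior. We put $f_i=0$ for $i\notin I$. Since $f_i(-\xi/R)\ge0$ for $\xi\in\Xi$, we have $0\le f_i\le R+1$ on $\Xi$. To verify (1), it suffices to consider convex combinations of the $f_i$ with $i\in I$. If $I$ is empty, there is nothing to verify.

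For every constraint $i$, binding or not, choose a minimizer $\theta_i$ of $f_i$ on $\Xi$. If the critical set of [9] assigns a point to constraint $i$, we choose that point. For integers $s\ge1$ and $L\ge0$, the set $\Delta(s,L)$ consists of one minimizer on $\Xi$ of each function

$$\sum_{l=1}^s2^{-j_l}f_{i_l},\qquad i_l\in\{0,\dots,m\},\quad j_l\in\{0,\dots,L\}.\tag{4}$$

When all $i_l$ equal $i$, the chosen minimizer is $\theta_i$. Each scenario costs one linear minimization over $\Xi$. If $\mathscr U$ has a KKT point, then $\Delta(s,L)$ contains the critical set of [9] and inherits the property $\mathscr U^*(\Delta(s,L))=\mathscr U^*$.

We can now state our main result.

*Theorem 4.1:* Suppose that $\tau(\Xi)\le\tau$, and let $0<\varepsilon\le1$ and $0<\eta\le\varepsilon/5$. Set $s=s(\tau,\varepsilon)$ and $L=\lceil\log_2((R+1)/\eta)\rceil$. Then $\Delta=\Delta(s,L)$ has at most $((m+1)(L+1))^s$ elements and satisfies

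$$\mathscr U^*-\mathscr P^*\ \le\ \mathscr U^*-\mathscr P^*(\Delta)\ \le\ (1+\varepsilon)\big(\mathscr U^*-\mathscr P^*((1-\eta)\Xi)\big).\tag{5}$$

*Proof:* The cardinality bound and the first inequality are immediate. Let $F=\sum_{i\in I}\pi_if_i$ be a convex combination, and define

$$\tilde f_i(\xi):=f_i((1-\eta)\xi)=(1-\eta)f_i(\xi)+\eta,\qquad\tilde F:=\sum_{i\in I}\pi_i\tilde f_i.$$

These functions equal $1$ at the origin and take values in $[\eta,R+1]$ on $\Xi$. Hence $1\le\max_\Xi\tilde f_i/\tilde F\le(R+1)/\eta$. When Lemma 3.3 is applied to $\tilde F$, every $c_i$ therefore lies in $\{1,2,4,\dots,2^L\}$.

Up to a positive factor and an additive constant, the resulting function $G$ is of the form (4). Thus $\Delta$ contains a minimizer $\theta$ of $G$. With $\delta=\varepsilon/5$ we obtain, for every $\xi\in\Xi$,

$$(1-\eta)F(\theta)\le\tilde F(\theta)\le\frac{G(\theta)}{1-\delta}\le\frac{G(\xi)}{1-\delta}\le\frac{1+\delta}{1-\delta}\,F((1-\eta)\xi).$$

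Since $\eta\le\delta\le1/5$ and $(1+\delta)/(1-\delta)^2\le1+5\delta$, condition (1) holds with $\kappa=1+\varepsilon$ and $\Xi'=(1-\eta)\Xi$. Lemma 2.1 completes the proof. ■

*Remark 1:* Suppose that $V:=\mathscr P^*((1+r)\Xi)<\infty$ for some $r>0$, as is the case if some LDR is strictly feasible. The function $t\mapsto\mathscr P^*(t\Xi)$ is convex because the constraints $Ax+By(\xi)\le b+tC\xi$ are jointly linear in $(x,y,t)$. Hence (5) implies

$$\mathscr U^*-\mathscr P^*(\Delta)\le(1+\varepsilon)(\mathscr U^*-\mathscr P^*)+2\eta\,(V-\mathscr P^*)/r.$$

For fixed $\tau$ and $\varepsilon$, polynomially many scenarios make the last term exponentially small.

*Remark 2:* The proof uses only the feasibility of $(\bar x,\bar y)$. Thus (5) holds for any feasible LDR if $\mathscr U^*$ is replaced by its cost.

### Bounds without a Tolerance

Theorem 4.5 of [9] gives a sufficient condition for the optimality of LDRs. The sets $\Delta(s,0)$, which have at most $(m+1)^s$ elements, give a condition that is also necessary.

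*Theorem 4.2 (Optimality of LDRs):* Let $s=\lfloor\tau\rfloor-1$, or let $s=1$ if $\Xi$ is strictly convex. Then $\mathscr P^*=\mathscr U^*$ if and only if $\mathscr P^*(\Delta(s,0))=\mathscr U^*$.

*Proof:* Write $\Delta=\Delta(s,0)$. Sufficiency follows from $\mathscr P^*(\Delta)\le\mathscr P^*\le\mathscr U^*$. For necessity it is enough, by Lemma 2.1, to establish (1) with $\Xi'=\Xi$ and some finite $\kappa$.

Suppose that a convex combination $F=\sum_{i\in I}\pi_if_i$ has a non-empty zero set $N\subseteq\Xi$. Choose an inclusion-minimal set $J\subseteq\{i:\pi_i>0\}$ such that the common zero set of the $f_j$, $j\in J$, is $N$. If $\Xi$ is strictly convex, then $|J|=1$.

In general, minimality provides for each $j\in J$ a point $\xi_j$ at which $f_j$ is the only one of these functions that is positive. We add a constant function $t>0$, paired with a point of $N$, and let $t\to0$ in the definition of $\tau(\Xi)$. This shows that $|J|+1\le\tau$.

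In both cases $1\le|J|\le s$. Some sum (4) with $L=0$ therefore uses exactly the indices in $J$, and its minimizer lies in $N$. Hence

$$\varphi(\pi):=\min_\Delta\sum_i\pi_if_i\quad\text{vanishes wherever}\quad\psi(\pi):=\min_\Xi\sum_i\pi_if_i\quad\text{does.}$$

The simplex of weights is a finite union of polytopes on each of which $\varphi$ is linear. Choose $\kappa\ge1$ such that $\varphi\le\kappa\psi$ at all their vertices. As $\psi$ is concave, this inequality holds on the whole simplex. ■

For $\ell_p$-balls, a constant factor is available with no more scenarios than [9] allows. Let $\beta(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)$ be the Bregman distance of $\phi(t)=|t|^q/q$, and put $\alpha_p=\sup_{a\ne b}\beta(a,b)/\beta(b,a)$. This constant is finite for $1<p<\infty$ [19], [20], and $\alpha_2=1$. The proof below adapts the argument that the best data point is a good cluster center [21].

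*Proposition 4.3:* Let $\Xi$ be the unit $\ell_p$-ball with $1<p<\infty$. Then $\Delta(1,0)=\{\theta_0,\dots,\theta_m\}$ satisfies

$$\mathscr U^*-\mathscr P^*(\Delta(1,0))\le(1+\alpha_p)(\mathscr U^*-\mathscr P^*).$$

*Proof:* For $\|u\|_q=1$, the maximizer $\theta(u)$ of $u^\top\xi$ on $\Xi$ has entries $\phi'(u_j)$. For unit vectors $u,v$ it follows that

$$1-v^\top\theta(u)=\sum_j\beta(v_j,u_j)\le\alpha_p\,(1-u^\top\theta(v)).$$

Each non-constant $f_i$ is a nonnegative constant plus a positive multiple of $1-u^\top\xi$, where $\theta(u)=\theta_i$. It thus suffices to verify (1) for functions $1-z^\top\xi$ with $z=\mathbb Eu$, where $u$ is drawn from these unit vectors. The case $z=0$ is trivial. Otherwise write $z=\rho v$ with $\|v\|_q=1$ and $0<\rho\le1$. Then

$$\mathbb E[1-z^\top\theta(u)]=1-\rho+\rho\,\mathbb E[1-v^\top\theta(u)]\le1-\rho+\alpha_p\,\mathbb E[1-u^\top\theta(v)]=(1+\alpha_p)(1-\rho).$$

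Since $1-\rho=\min_\Xi(1-z^\top\xi)$, Lemma 2.1 applies. ■

### Multi-Stage Problems

Let $\Xi=\Xi_1\times\dots\times\Xi_T$ and $y=(y_1,\dots,y_T)$. In $\mathscr P$, $\mathscr U$ and $\mathscr P(Z)$ we now require that $y_t$ depend only on $(\xi_1,\dots,\xi_t)$. The slack of an optimal LDR can be written as $S(\xi)=\sum_tS^t(\xi_t)$, with each $S^t$ affine and nonnegative on $\Xi_t$. Let $\Delta_t$ be constructed from $S^t$ as above.

*Corollary 4.4:* If every $\Xi_t$ satisfies the assumptions of Theorem 4.1, Theorem 4.2 or Proposition 4.3 with common parameters, then the corresponding estimate or equivalence holds for the scenario tree $\Delta_1\times\dots\times\Delta_T$. The factors do not depend on $T$, although the size of the tree is exponential in $T$.

*Proof:* In the proof of Lemma 2.1, draw the components $\theta^t\in\Delta_t$ independently. Choose the law of $\theta^t$ as a function of $\xi_t$ such that $\mathbb E\,S^t(\theta^t)\le\kappa S^t(\xi_t)$. Summing over $t$ gives $\mathbb E\,S(\theta)\le\kappa S(\xi)$. The component $\hat y_t$ in (2) depends only on $(\xi_1,\dots,\xi_t)$. ■

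## V. Limits of Efficient Estimation

### A. Classes of Unbounded Total Sensitivity

A *section* of $\Xi$ is a convex body that is the preimage of $\Xi$ under an injective affine map. Taking a section amounts to imposing linear equations on the uncertain parameters and choosing coordinates. The proof of the next theorem uses a projective rescaling in the spirit of Benzécri [22].

*Theorem 5.1:* If the total sensitivity is unbounded on a class $\mathscr F$ of convex bodies, then every convex body is a Hausdorff limit of sections of members of $\mathscr F$.

*Proof:* It suffices to approximate a full-dimensional polytope. After scaling its facet inequalities, we can write it as

$$Q=\{\zeta:t_l(\zeta)\ge0,\ l=1,\dots,n-1\},$$

where the affine functions $t_l$ sum to $1$. Let $0<\delta\le1/(12n)$, and choose $\Xi\in\mathscr F$ with $\tau(\Xi)>n\delta^{-n}$. There are then nonnegative affine functions $f_i$ with sum $F$ such that $\sum_i\max_\Xi f_i/F>n\delta^{-n}$. By including a small constant function, we may assume that $F>0$ on $\Xi$.

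We regard affine functions as linear functions on the cone $\mathscr K$ generated by $\{1\}\times\Xi$, and we put $\Omega=\{z\in\mathscr K:F(z)=1\}$. For every $z\in\Omega$ we have $\sum_if_i(z)=1$. Hence some $i$ satisfies

$$f_i(z)<\frac{\delta^n}{n}\max_\Omega f_i.\tag{6}$$

Take any $z_1\in\Omega$ and set $g_1=F$. For $j=2,\dots,n$, apply (6) to the mean of $z_1,\dots,z_{j-1}$. Set $g_j=f_i/\max_\Omega f_i$, and let $z_j$ maximize $g_j$ on $\Omega$. Then $g_j(z_j)=1$, while $g_j(z_l)\le\delta^n$ for $l<j$ and $g_j(z_l)\le1$ for $l>j$. After replacing $g_j$ by $\delta^{-j}g_j$ and $z_l$ by $\delta^lz_l$, we have

$$g_j(z_j)=1,\qquad0\le g_j(z_l)\le\delta\quad(l\ne j).\tag{7}$$

Let $a_l>0$ be the homogenizing coordinate of $z_l$. A relabeling and a common rescaling preserve (7) and ensure that $a_l\le a_n=1$ for all $l$. Writing $t=(t_1(\zeta),\dots,t_{n-1}(\zeta))$, we define an affine map $\xi(\zeta)$ by

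$$(1,\xi(\zeta))=\sum_{l<n}t_lz_l+\Big(1-\sum_{l<n}a_lt_l\Big)z_n.$$

If $\zeta\in Q$, then all coefficients are nonnegative, and so $\xi(\zeta)\in\Xi$.

Conversely, let $\xi(\zeta)\in\Xi$. The coefficient of $z_n$ is at most $2\|t\|_1$ in absolute value. Applying $g_j$ and using (7) gives $t_j\ge-3\delta\|t\|_1$ for $j<n$. As the $t_j$ sum to $1$, it follows that $\|t\|_1\le1+6n\delta\|t\|_1$. Hence $\|t\|_1\le2$ and $t_j\ge-6\delta$.

The preimage of $\Xi$ thus lies between $Q$ and $\{\zeta:t_l(\zeta)\ge-6\delta\ \forall l\}$. It is bounded, so the map is injective. These sections converge to $Q$ as $\delta\to0$. ■

### B. Computational Lower Bounds

We call a number $V$ a *$(\kappa,\eta)$-estimate* if

$$\mathscr U^*-\mathscr P^*\le\mathscr U^*-V\le\kappa\big(\mathscr U^*-\mathscr P^*((1-\eta)\Xi)\big).$$

The Gap Exponential Time Hypothesis (Gap-ETH) [23], [24] asserts that there are $\gamma,\gamma'>0$ with the following property. No algorithm running in time $O(2^{\gamma'M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma M$ clauses.

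*Theorem 5.2:* Let $N$ denote the encoding length of the problem data.

i) For $\Xi=[-1,1]^k$, deciding whether $\mathscr P^*=\mathscr U^*$ is NP-hard. Unless P = NP, there is no constant $\kappa$ for which $(\kappa,\eta)$-estimates can be computed in time polynomial in $N$ and $\log(1/\eta)$.

ii) Fix $2\le p<\infty$ and assume Gap-ETH. Then no algorithm computes $(1+\varepsilon,\varepsilon/5)$-estimates on $\ell_p$-balls in time $h(\varepsilon)N^{o(\varepsilon^{-p})}$, for any function $h$.

*Proof:* See Appendix. ■

For large $\tau$ and $p=\tau\ln\tau/16$, Proposition 3.1 shows that $\ell_p$-balls have total sensitivity at most $\tau$. Under Gap-ETH, the power $O(\tau\log\tau)$ of $1/\varepsilon$ in (3) is therefore optimal up to a constant factor, even among algorithms that do not use scenarios.

Combining the preceding theorems gives a dichotomy.

*Corollary 5.3:* Let $\mathscr F$ be a class of convex bodies that contains all sections of its members and all convex bodies that are Hausdorff limits of its members. Then exactly one of the following holds.

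i) The total sensitivity is bounded on $\mathscr F$. Theorems 4.1 and 4.2 then apply throughout $\mathscr F$ with exponents $s$ that depend only on $\mathscr F$ and $\varepsilon$.

ii) The class $\mathscr F$ contains every convex body. Testing the optimality of LDRs and estimating their suboptimality within any constant factor are then NP-hard.

## VI. Temporal Network Example

We modify the temporal network example of [9] to show that the original critical set admits no guarantee of the above kind. Let $\Xi$ be the unit disc, let $1\le a<\sqrt2$, and minimize the worst case of $y_3$ subject to

$$y_1\ge\pm\xi_1,\qquad y_2\ge\pm\xi_2,\qquad y_3\ge y_1+y_2,\qquad y_3\ge a(\xi_1+\xi_2).$$

We have $\mathscr P^*=\sqrt2a$. Every feasible LDR has $y_1(0),y_2(0)\ge1$, so $\bar y\equiv(1,1,2)$ is optimal and $\mathscr U^*=2$.

The last constraint is never binding and has a zero multiplier. The first four constraints contribute the scenarios $\pm e_1$ and $\pm e_2$. Stationarity forces the scenarios of the objective and of the fifth constraint to lie in both $[-e_1,e_1]$ and $[-e_2,e_2]$, so they equal $0$.

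The critical set of [9] thus gives the lower bound $a$. It overestimates the suboptimality by the factor $(2-a)/(2-\sqrt2a)$, which is unbounded as $a\to\sqrt2$. In contrast, $\Delta(1,0)$ also contains $(1,1)/\sqrt2$ and gives the exact value.

## Appendix

**Proof of Proposition 3.1.**

*a) Images, preimages and intersections:* Nonnegative affine functions on an affine image pull back to the original set. Under the stated interior conditions, convex duality gives two further facts. Every nonnegative affine function on a preimage is the pullback of one on the original set. Every nonnegative affine function on $X_1\cap X_2$ is the sum of one on $X_1$ and one on $X_2$. Statement i) follows. Statement ii) follows from

$$\frac{a+a'}{b+b'}\le\frac ab+\frac{a'}{b'}\qquad(0\le a\le b,\ 0\le a'\le b').\tag{8}$$

*b) Cones:* A nonnegative affine function on a proper cone $\mathscr K$ is a nonnegative constant plus an element of $\mathscr K^*$. By (8), the constants contribute at most $1$. For the linear parts $f_i$ we may assume, by a limiting argument, that $F=\sum_if_i\in\operatorname{int}\mathscr K^*$.

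We use standard properties of the barrier $\Phi$ [25, Chapter 2]. There is $z\in\operatorname{int}\mathscr K$ with $F=-\nabla\Phi(z)$ and $F(z)=\nu$. The local norm induced by $\nabla^2\Phi(z)$ satisfies $\|y\|_z\le F(y)$ for $y\in\mathscr K$, and its unit ball around $z$ lies in $\mathscr K$. Hence $z-y/F(y)\in\mathscr K$ for nonzero $y\in\mathscr K$. This gives $f_i(y)/F(y)\le f_i(z)$, and these bounds sum to $\nu$.

*c) Epigraphs:* Let $g:\mathbb R^k\to\mathbb R$ be convex and let $\rho>0$. Suppose that, for every affine $\ell\le g$, the function $\tilde g=g-\ell$ has a minimizer $a$ with

$$\tilde g(a-\rho v)\le\tilde g(a+v)\qquad\forall v.\tag{9}$$

We claim that the epigraph $E=\{(\xi,t):t\ge g(\xi)\}$ has $\tau(E)\le2(1+1/\rho)$. By i), the same bound then holds for $\{g\le0\}$ whenever $g$ takes a negative value.

Let $f_i$ be nonnegative affine functions on $E$ with sum $F$. If $F$ does not depend on $t$, then all $f_i$ are constant and their ratios sum to at most $1$. Otherwise $F$ is a positive multiple of $t-\ell(\xi)$ for some affine $\ell\le g$. After scaling and an affine change of variables, we may assume that $F=t$, $\ell=0$ and $a=0$.

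By (9), $(\xi,t)\in E$ implies $(-\rho\xi,t)\in E$. Nonnegativity at the latter point gives $f_i(\xi,t)\le(1+1/\rho)f_i(0,t)$, while $F(\xi,t)=F(0,t)$. On the ray $\{(0,t):t\ge g(0)\}$, each $f_i$ is a nonnegative combination of $1$ and $t-g(0)$. By (8), this ray has total sensitivity at most $2$. The claim follows.

*d) Polynomials:* A convex polynomial that is bounded below attains its minimum [26]. The polynomial $\psi(t)=\tilde g(a+tv)-\tilde g(a)$ is convex and satisfies $0\le\psi\le\psi(1)$ on $[0,1]$. The extremal property of the Chebyshev polynomial $T_D$ gives

$$\psi(-D^{-2})\le T_D(1+2D^{-2})\,\psi(1)\le\cosh(2)\,\psi(1)\le4\psi(1).$$

Since $\psi$ is convex and $\psi(0)=0$, condition (9) holds with $\rho=1/(4D^2)$. This proves iv).

*e) Norm balls:* Let $g(\xi)=\|\xi\|_p^p-1$ and $\psi(x)=|1+x|^p-1-px$. Then

$$\tilde g(a+v)-\tilde g(a)=\sum_j|a_j|^p\,\psi(v_j/a_j),$$

where the $j$-th term is read as $|v_j|^p$ if $a_j=0$. It suffices to find $\rho\le1$ with $\psi(-\rho x)\le\psi(x)$ for all real $x$.

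The ratio $\psi(-x)/\psi(x)$ is continuous for $x\neq0$ and tends to $1$ at $0$ and at $\pm\infty$. It is thus bounded by some $C_p\ge1$, and by convexity $\rho=1/C_p$ works.

For $p\ge2$ we show that $\rho=\ln p/(4p)$ works. Let $x>0$. Since $\psi''(-t)\le\psi''(t)$ for $t\ge0$, we have $\psi(-\rho x)\le\psi(-x)\le\psi(x)$. It remains to prove that $\psi(\rho x)\le\psi(-x)$.

1) Let $x\le1/p$. On $[-1/p,1/p]$, the function $\psi''/(p(p-1))$ lies between $1/e$ and $e$. Hence $\psi(\rho x)\le e^2\rho^2\psi(-x)\le\psi(-x)$.

2) Let $1/p\le x\le4$. Convexity gives $\psi(-x)\ge px\,\psi(-1/p)\ge px/4$. It also gives $\psi(\rho x)\le\frac x4\psi(4\rho)\le\frac x4e^{4\rho p}=px/4$.

3) Let $x\ge4$. Then $\psi(\rho x)\le(1+\rho x)^p\le(x-1)^p\le\psi(-x)$.

This proves v). ■

**Proof of Theorem 5.2.**

*a) Construction:* Take a 3-CNF formula with $M$ clauses. Add one common new variable to every clause, and require that the literals of each clause are not all equal. These requirements are invariant under negating all variables. When the new variable is false, they coincide with the original clauses.

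Let variable $j$ occur $o_j$ times. We reserve a block of $o_j$ coordinates for it, so that $k=\sum_jo_j\le4M$. Split the clauses into $\Gamma$ groups of at most $\lceil M/\Gamma\rceil$ clauses each, and let $o_{gj}$ count the occurrences of variable $j$ in group $g$.

For every $\pm1$ assignment $a$ to the variables of group $g$ that meets its requirements, let $v_{g,a}\in\mathbb R^k$ have all entries of block $j$ equal to $a_jo_{gj}/o_j$. If some group has no such assignment, the formula is unsatisfiable. Otherwise consider, on the unit $\ell_p$-ball $\Xi$, the problem

$$\inf\ \sup_{\xi\in\Xi}\sum_gy_g(\xi)\quad\text{s.t.}\quad y_g(\xi)\ge v_{g,a}^\top\xi\quad\forall g,\ a,\ \xi\in\Xi.$$

Its size is $N=2^{O(M/\Gamma)}\operatorname{poly}(M)$. By homogeneity, $\mathscr P^*((1-\eta)\Xi)=(1-\eta)\mathscr P^*$.

*b) Optimal values:* The vectors of group $g$ occur in opposite pairs and share a common $\ell_q$-norm $w_g$. Every feasible LDR thus has $y_g(0)\ge w_g$, and the constant rule $y_g\equiv w_g$ is feasible. Since $w_g^q\le\sum_jo_{gj}$, Hölder's inequality gives

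$$\mathscr U^*=\sum_gw_g\le\Gamma^{1/p}k^{1/q},$$

and $\mathscr U^*=k$ if $p=\infty$.

Moreover, $\mathscr P^*$ is the maximum of $\|\sum_gv_{g,a_g}\|_q$ over all choices of one assignment per group. On block $j$, this sum equals the average $t_j\in[-1,1]$ of the values given to the occurrences of variable $j$. If the formula is satisfiable, then $\mathscr P^*=k^{1/q}$.

Suppose instead that every assignment violates at least $\mu$ clauses. Give each variable its majority value. Every violated clause contains an occurrence that disagrees with the majority, so $\sum_jo_j|t_j|^q\le\sum_jo_j|t_j|\le k-2\mu$. Hence $\mathscr P^*\le(k-2\mu)^{1/q}$.

*c) Boxes:* Take $p=\infty$ and $\Gamma=M$. The suboptimality is $0$ for satisfiable formulas and at least $2$ otherwise. A $(\kappa,\eta)$-estimate with $\eta\le1/(\kappa k)$ separates these cases. This proves i).

*d) Norm balls:* Take $\Gamma=\lfloor(\gamma/(8\varepsilon))^p\rfloor$. Since $(1+\varepsilon)(1-\varepsilon/5)\ge1$, a $(1+\varepsilon,\varepsilon/5)$-estimate $V$ satisfies $\mathscr P^*-\varepsilon\,\mathscr U^*\le V\le\mathscr P^*$.

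For satisfiable formulas this gives $V\ge(1-\gamma/8)k^{1/q}$. If every assignment violates at least $\gamma M\ge\gamma k/4$ clauses, then $q\le2$ gives

$$V\le(1-\gamma/2)^{1/q}k^{1/q}\le(1-\gamma/4)k^{1/q}.$$

For a sufficiently small constant $\varepsilon$, a running time of $h(\varepsilon)N^{o(\varepsilon^{-p})}$ is $O(2^{\gamma'M})$. This contradicts Gap-ETH. ■
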